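# Joint Estimation of Topology, Impedances & Injection Statistics from Voltages Alone in Distribution Grids with Adjacent Missing Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for learning a radial distribution grid with many unmetered nodes supplement voltage measurements with injection data or with a list of permissible lines. This paper shows that neither is needed. Under the linearized power flow model, the covariance of the voltage phasors at four or more meters determines the topology for almost all parameter values. Missing nodes must have degree at least three, but they may be adjacent, their number is unknown, and their injection statistics are arbitrary. Under a condition on the first node below the substation, the same covariance also gives all line impedances and all injection statistics, up to one unavoidable scale factor. If permissible lines with generic impedances are known, the topology and all injection statistics are recovered without that condition and without genericity of the injections. The algorithms have polynomial complexity. Three meters do not suffice for the first result, and neither do voltage magnitudes without phases.

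## I. Introduction

A distribution grid carries power from a substation to consumers along a tree of closed lines. Operating it requires knowledge of this tree, of its impedances, and of the load fluctuations. Utility records of these quantities are often out of date, and only some of the buses are metered. A meter may also report its voltage while withholding its consumption, which is private. This paper asks how much of the grid can be learned from the voltages at the metered buses and nothing else.

### A. Prior Work

When all nodes are observed, voltages alone determine the topology, through a minimum spanning tree [2] or the inverse covariance matrix [8], [9]. The tutorial [11] surveys the area.

With missing nodes, the exact methods differ in the extra information they use. Deka, Chertkov and Backhaus [1] recover the topology and the injection statistics of missing nodes, provided these nodes are non-adjacent and have degree at least three. Besides voltage magnitudes and phases, they use the injection statistics at the meters and a list of permissible lines with known impedances.

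Adjacent missing nodes are handled in [3] and in [4, Algorithm 1], which recover the topology from voltage magnitudes and the same two kinds of extra information. Park, Deka, Backhaus and Chertkov [4, Algorithm 3] dispense with the list and also recover the impedances, but they need synchronized injection samples. Other exact methods probe the grid with controlled injections [5], or measure currents and assume that missing nodes inject nothing [6], [7].

The method of [10] uses voltages only. It relies on separating the inverse covariance into a sparse part and a low-rank part caused by the missing nodes.

### B. Technical Contribution

The main result, Theorem 8, removes the non-adjacency assumption of [1] together with both kinds of extra information. With $n$ meters it allows up to $n-1$ missing nodes. It obtains from voltages alone what [4] obtains from voltage and injection samples, apart from a common scale factor and one configuration next to the substation.

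Theorem 9 returns to the setting of [1], where permissible lines are known. It allows adjacent missing nodes, and the injection statistics at the meters become an output.

| Result | Adjacent missing nodes | Injection input | Permissible lines | Output |
|---|---|---|---|---|
| [1, Alg. 3] | no | statistics | needed | topology, missing statistics |
| [3], [4, Alg. 1] | yes | statistics | needed | topology |
| [4, Alg. 3] | yes | samples | not needed | topology, impedances |
| Theorem 8 | yes | none | not needed | topology; impedances and all statistics up to scale |
| Theorem 9 | yes | none | needed | topology, all statistics |

Both theorems exclude a parameter set of measure zero. Both use phases, as [1] does and [3], [4] do not. Theorem 10 shows that Theorem 8 cannot do without the phases, the fourth meter, or some condition next to the substation.

Several ingredients come from earlier work. The second-moment identities extend those of [1, Theorems 1 and 6] and [3, Theorem 2] to phasors. Testing a pair of nodes against all other nodes is the idea behind recursive grouping [12], and vanishing covariance determinants are a classical tool for latent trees [13]. Using covariance and pseudo-covariance together is standard in complex source separation [14]. Reading a tree from the level sets of an impedance matrix follows [5]. The new step is a determinant test that extracts the entries of this matrix without any knowledge of the injections.

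Section II sets up the model, and Section III derives the properties of voltage moments. Sections IV and V give the algorithms without and with permissible lines. Section VI presents the impossibility results, and Section VII concludes. Two longer proofs are in the Appendix.

## II. Distribution Grid: Structure and Power Flows

**Structure:** The grid is a tree $\mathcal T$ rooted at the substation. As in [1], the root has one neighbor, which we call the *head* $h$. The word "node" excludes the root. The set $\mathcal D^a$ consists of $a$ and its descendants, and $a\wedge b$ is the deepest common ancestor of $a$ and $b$.

The line from $a$ to its parent has impedance $z_a=r_a+ix_a$ with $r_a,x_a>0$. Let $Z_a$ be the sum of the impedances on the path from the root to $a$. Its real and imaginary parts are positive and increase along the path, so $|Z_a|$ strictly increases away from the root.

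The observed nodes, or *meters*, form a set $\mathcal O$ of size $n$. All other nodes are *missing*.

**Assumption 1:** Every missing node has degree at least three.

Thus all leaves are meters. We will often use the following consequence.

(★) If $k$ is a strict ancestor of $e$, then some meter $c$ satisfies $c\wedge e=k$.

Indeed, take $c=k$ if $k$ is observed, and otherwise a leaf below another child of $k$.

A *cherry* is a missing node with exactly two children, both of them leaves. A node that is neither a leaf nor a cherry is a *core* node. The parent of any node other than $h$ is a core node. The head is *regular* if it is observed, or has at least three children, or has two core children.

**Power Flow Model:** We use the linear coupled power flow (LC-PF) model of [1]:
$$v=Rp+Xq,\qquad \theta=Xp-Rq,\qquad R(a,b)+iX(a,b)=Z_{a\wedge b}.$$
Here $v,\theta,p,q$ are the deviations of the voltage magnitudes, phases, and active and reactive injections from their means. Put $u=v+i\theta$, $s=p-iq$ and $F_a=\sum_{e\in\mathcal D^a}s_e$. The model becomes
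$$u_a=\sum_e Z_{a\wedge e}\,s_e,\qquad\text{equivalently}\qquad u_a-u_{\mathrm{parent}(a)}=z_aF_a. \tag{1}$$

**Assumption 2:** Injections at different nodes are uncorrelated.

The sign condition on $\Omega_{pq}(a,a)$ made in [1] is not needed. The injection statistics at $a$ are encoded by
$$\sigma_a=\mathbb E|s_a|^2=\Omega_p(a,a)+\Omega_q(a,a),\qquad \kappa_a=\mathbb E s_a^2=\Omega_p(a,a)-\Omega_q(a,a)-2i\,\Omega_{pq}(a,a),$$
where $\Omega$ denotes covariance. The covariance of $(p_a,q_a)$ is positive definite exactly when $|\kappa_a|<\sigma_a$. We write $w_a=\sum_{e\in\mathcal D^a}\sigma_e$.

**Data and genericity:** The input is the exact covariance matrix of $(v_a,\theta_a)_{a\in\mathcal O}$. Replacing $(z,s)$ by $(\alpha z,s/\alpha)$, with $\alpha\in\mathbb C\setminus\{0\}$, leaves the voltages unchanged. Without a known impedance, the parameters can therefore be recovered only up to this scale.

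Fix the tree, and fix arbitrary injection covariances at the missing nodes, zero included. A statement holds *generically* if it holds outside a Lebesgue-null set of line impedances and positive definite injection covariances at the meters. We use repeatedly that a nonzero polynomial vanishes only on a null set.

## III. Properties of Phasor Second Moments

For zero-mean complex random variables define
$$\langle y,y'\rangle=\big(\mathbb E[\bar y y'],\ \mathbb E[yy']\big)\in\mathbb C^2 .$$
This vector carries the same information as the four real covariances between $y$ and $y'$. It is additive in $y$ and complex linear in $y'$. Superscripts $(1),(2)$ denote coordinates. With $(\alpha,\beta)^\dagger=(\bar\alpha,\beta)$, we have $\langle y',y\rangle=\langle y,y'\rangle^\dagger$.

For any two nodes put
$$\Phi_{ab}=\langle u_a-u_b,u_a-u_b\rangle,\qquad M_{ab}=\langle u_a-u_b,F_h\rangle .$$
The coordinate $\Phi^{(1)}_{ab}$ is real, and $M_{ab}=M_{ak}-M_{bk}$ for every $k$.

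For $a\ne b$ let $\Delta_e=Z_{a\wedge e}-Z_{b\wedge e}$, so that $u_a-u_b=\sum_e\Delta_es_e$. The support of $\Delta$ is
$$\mathcal I_{ab}=\{e:\ a\wedge e\ne b\wedge e\}.$$
It is the union of the subtrees $\mathcal D^t$ over the one or two children $t$ of $a\wedge b$ that lie on the path from $a$ to $b$. By Assumption 2,
$$\langle u_a-u_b,u_c\rangle=\sum_{e\in\mathcal I_{ab}}Z_{c\wedge e}\,(\bar\Delta_e\sigma_e,\ \Delta_e\kappa_e),\qquad M_{ab}=\sum_{e\in\mathcal I_{ab}}(\bar\Delta_e\sigma_e,\ \Delta_e\kappa_e). \tag{2}$$

Call $c$ a *witness* for $(a,b)$ if $c\notin\mathcal I_{ab}$ or $\mathcal I_{ab}=\mathcal D^c$.

**Theorem 1.** *The following identities hold for all parameter values.*

1. *If $c$ is a witness for $(a,b)$, then for every $e\in\mathcal I_{ab}$,*
$$\langle u_a-u_b,u_c\rangle=Z_{c\wedge e}\,M_{ab}. \tag{3}$$
*If $c\notin\mathcal I_{ab}$, then $c\wedge e=c\wedge a=c\wedge b$.*

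2. *If $k=a\wedge b$, then*
$$\langle u_a-u_b,u_a\rangle=Z_kM_{ab}+\Phi_{ak},\qquad \Phi_{ab}=\Phi_{ak}+\Phi_{bk}. \tag{4}$$

3. *If $m$ is a child of $k$ and $a\in\mathcal D^m$, then*
$$\Phi_{ak}-\Phi_{am}=z_mM_{ak}+(z_mM_{am})^\dagger. \tag{5}$$
*For a leaf $a$ with parent $k$,*
$$\Phi_{ak}=z_aM_{ak},\qquad M_{ak}=(\bar z_a\sigma_a,\ z_a\kappa_a). \tag{6}$$

*Proof.* For $e\in\mathcal I_{ab}$, the node $c\wedge e$ equals $c\wedge a\wedge b$ if $c\notin\mathcal I_{ab}$, and it equals $c$ if $\mathcal I_{ab}=\mathcal D^c$. In both cases it does not depend on $e$, so (2) gives (3).

For (4), write $u_a=u_k+(u_a-u_k)$ and apply (3) to the witness $k$. The variables $u_a-u_k$ and $u_b-u_k$ involve disjoint sets of injections, so they are uncorrelated.

For (5), let $y=u_a-u_k$ and $y'=u_a-u_m$. Then $y-y'=z_mF_m$, and
$$\langle y,y\rangle-\langle y',y'\rangle=\langle y,z_mF_m\rangle+\langle y',z_mF_m\rangle^\dagger .$$
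Both $y$ and $y'$ involve only injections in $\mathcal D^m$, so $F_m$ may be replaced by $F_h$. Finally, (6) follows from $u_a-u_k=z_as_a$. ∎

By (3), all witnesses of a pair produce parallel vectors in $\mathbb C^2$. The next result shows that this property characterizes them. Define the observable quantity
$$Q(ab|cd)=\det\big[\langle u_a-u_b,u_c\rangle,\ \langle u_a-u_b,u_d\rangle\big].$$

**Theorem 2.** *Fix any impedances and any injection covariances at the missing nodes. For almost all injection covariances at the meters, the following holds for all meters $a\neq b$ and $c\ne d$. We have $M^{(1)}_{ab}\ne0$, and $Q(ab|cd)=0$ if and only if both $c$ and $d$ are witnesses for $(a,b)$.*

*Proof.* The set $\mathcal I=\mathcal I_{ab}$ contains a meter. So $M_{ab}^{(1)}$ is a nonzero polynomial in the statistics of the meters, by (2). If $c$ and $d$ are witnesses, then $Q=0$ by (3).

Suppose that $c$ is not a witness, so $c\in\mathcal I\ne\mathcal D^c$. For meters $e,f\in\mathcal I$, the coefficient of $\sigma_e\kappa_f$ in $Q$ is
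$$\bar\Delta_e\Delta_f\,(Z_{c\wedge e}Z_{d\wedge f}-Z_{d\wedge e}Z_{c\wedge f}).$$
It suffices to make the last factor nonzero. Take $e=c$.

If $d\in\mathcal I$, take $f=d$. The factor is $Z_cZ_d-Z_{c\wedge d}^2$, which is nonzero because $|Z_c||Z_d|>|Z_{c\wedge d}|^2$.

If $d\notin\mathcal I$, take a meter $f\in\mathcal I\setminus\mathcal D^c$. When $\mathcal I$ consists of two subtrees, a leaf of the one not containing $c$ will do. When $\mathcal I=\mathcal D^t$, apply (★) to $t$ and $c$. The factor is $Z_{d\wedge a}(Z_c-Z_{c\wedge f})\ne0$. ∎

If $a$ is a strict ancestor of $b$ and $\sigma_b>0$, then (1) also gives
$$\mathbb E|u_a|^2<\mathbb E|u_b|^2. \tag{7}$$

The last result of this section reduces the estimation of injections to that of the tree and its impedances.

**Theorem 3.** *Suppose the tree and its impedances are known. For all parameter values, the observed covariance determines $(\sigma_e,\kappa_e)$ at every node, in $O(n^2)$ operations.*

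*Proof.* Let $m$ be a deepest non-leaf node, so that its children are leaves. If $m$ is observed, (6) gives the statistics of each child $a$ from $\Phi_{am}$. Otherwise take a second child $b$. By (4) and (6),
$$\langle u_a-u_b,u_a\rangle=Z_aM_{am}-Z_mM_{bm},\qquad \langle u_b-u_a,u_b\rangle=Z_bM_{bm}-Z_mM_{am}.$$
The determinant $Z_aZ_b-Z_m^2$ is nonzero. This gives $M_{am}$, and hence $(\sigma_a,\kappa_a)$.

Now $u_m=u_a-z_as_a$, and $\langle s_a,u_c\rangle=Z_{a\wedge c}(\sigma_a,\kappa_a)$ is known for every $c$. So the covariances of $u_m$ with itself and with all meters can be computed. Delete the children of $m$, treat $m$ as an observed leaf with injection $F_m$, and repeat. The last step uses $u_h=z_hF_h$. This yields the statistics of every $F_e$, and those of $s_e$ follow by subtraction. ∎

## IV. Learning from Voltages Alone

In this section $n\ge4$, and the conclusion of Theorem 2 is assumed to hold. We rescale so that $z_h=1$. For a fixed value of $z_h$ this is an invertible linear change of the other parameters, so it preserves null sets. It also preserves the ordering of the moduli $|Z_a|$.

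### A. Topology

To test whether $c$ is a witness using Theorem 2, one needs another meter $d$ that is already known to be a witness. The first step supplies such meters.

**Theorem 4.** *There is a pair of meters $(a,b)$ for which all other meters are witnesses. Take any such pair, ordered so that $\mathbb E|u_a|^2\le\mathbb E|u_b|^2$. Let $\mathcal A$ be the set of meters $c\notin\{a,b\}$ that minimize $|\langle u_a-u_b,u_c\rangle^{(1)}|$, and let $\mathcal B=\mathcal O\setminus\mathcal A$. Then:*

1. *$c\wedge e=h$ for all $c\in\mathcal A$ and $e\in\mathcal B$.*
2. *If $|\mathcal A|=1$ and $a\ne h$, then $\mathcal B=\mathcal O\cap\mathcal D^k$ for a core child $k$ of $h$.*

*Proof.* For existence, let $b$ be a deepest leaf. Let $a$ be its parent if that node is observed, and a sibling of $b$ otherwise. Then $\mathcal I_{ab}\subseteq\{a,b\}$.

Now take any pair as in the statement. By (7), $b$ is not an ancestor of $a$, so $b\in\mathcal I_{ab}$. By (3), $\langle u_a-u_b,u_c\rangle=Z_{c\wedge b}M_{ab}$ for all other meters $c$. Let $k$ be the child of $h$ with $b\in\mathcal D^k$.

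Some meter other than $a$ lies outside $\mathcal D^k$. If not, (★) forces $a\notin\mathcal D^k$. Then $\mathcal D^k\subseteq\mathcal I_{ab}$ contains $n-2\ge2$ witnesses. This is impossible, because a witness $c\in\mathcal I_{ab}$ satisfies $\mathcal I_{ab}=\mathcal D^c$.

Since $|Z|$ increases along paths, it follows that $\mathcal A=\mathcal O\setminus(\mathcal D^k\cup\{a\})$. Let $c\in\mathcal A$. Clearly $c\wedge e=h$ for $e\in\mathcal D^k$. The equality $\mathcal I_{ab}=\mathcal D^c$ would make $c$ an ancestor of $b$, hence $c=h$, whereas $h\notin\mathcal I_{ab}$. So $c\notin\mathcal I_{ab}$, and $c\wedge a=c\wedge b=h$. This proves 1.

If $|\mathcal A|=1$, then $\mathcal D^k$ contains a meter $c\notin\{a,b\}$. Suppose $a\notin\mathcal D^k$. Then $a\wedge b=h$ and $c\in\mathcal I_{ab}$, so $\mathcal I_{ab}=\mathcal D^c$ is a single subtree. This forces $a=h$. Hence, for $a\neq h$, we have $\mathcal B=\mathcal O\cap\mathcal D^k$. This set has at least three elements, so $k$ is a core node. ∎

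Call $\mathcal A$ and $\mathcal B$ the *sides*. All meters in the subtree of one child of $h$ lie on the same side. For two meters $a,b$ on one side, any meter $d$ on the other side is a witness, and (3) reads
$$M_{ab}=\langle u_a-u_b,u_d\rangle. \tag{8}$$
The other witnesses of $(a,b)$ are the meters $c$ with $Q(ab|cd)=0$. For each of them, (3) gives $Z_{c\wedge e}$, $e\in\mathcal I_{ab}$, as a ratio of two observed covariances.

**Theorem 5.** *Suppose $\mathcal O$ is split into two nonempty sides satisfying statement 1 of Theorem 4. Generically, the observed covariance determines the tree and the values $Z_k$ at all core nodes, with one possible ambiguity. If a side consists of a single meter, that meter may be either the head or a leaf child of the head.*

*Proof.* We find $Z_{b\wedge c}$ for all distinct meters $b,c$ that are not the two leaves of a cherry. If they are on different sides, the value is $1$. So let them be on the same side.

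*Comparable meters.* The meter $c$ is an ancestor of $b$ if and only if $c$ is a witness for $(c,b)$ and $\mathbb E|u_c|^2<\mathbb E|u_b|^2$. Indeed, an ancestor lies outside $\mathcal I_{cb}$. If $b$ and $c$ are incomparable, then $\mathcal I_{cb}$ contains both and $c$ is not a witness. The remaining case is excluded by (7). For an ancestor $c$, (3) gives $Z_{b\wedge c}=Z_c$.

*Incomparable meters.* Let $m=b\wedge c$. Search the side for a third meter $a$ such that $c$ is a witness for $(a,b)$, or $b$ is a witness for $(a,c)$.

Suppose $c$ is a witness for $(a,b)$. The equality $\mathcal I_{ab}=\mathcal D^c$ would make $b$ comparable with $c$. Hence $c\notin\mathcal I_{ab}$, and (3) gives $Z_m$. The other case is symmetric.

The search succeeds exactly when the side has a third meter in $\mathcal D^m$. If $a\in\mathcal D^m$, then $a$ avoids one of the two child subtrees of $m$ containing $b$ and $c$, say that of $c$. Then $c\notin\mathcal I_{ab}$. If $a\notin\mathcal D^m$, then $\mathcal I_{ab}$ and $\mathcal I_{ac}$ each contain both $b$ and $c$, so both tests fail.

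A failed search therefore means that $m$ is a cherry, or that $m=h$ and the side is $\{b,c\}$. To separate these cases when the side is $\{b,c\}$, take $d$ on the other side. By (4) and (8),
$$\operatorname{Im}\langle u_b-u_c,\,u_b-u_d\rangle^{(1)}=\operatorname{Im}\big((Z_m-1)M^{(1)}_{bc}\big). \tag{9}$$
This is zero if $m=h$. Otherwise it is generically nonzero, since $M^{(1)}_{bc}$ is nonzero and does not depend on $z_m$.

*Building the tree.* Put $\zeta_{bc}=\infty$ for the two leaves of a cherry, and $\zeta_{bc}=|Z_{b\wedge c}|$ for other pairs. Then
$$\mathcal O\cap\mathcal D^{b\wedge c}=\{b\}\cup\{e\in\mathcal O\setminus\{b\}:\ \zeta_{be}\ge\zeta_{bc}\}.$$
By (★), every non-leaf node has the form $b\wedge c$, and distinct nodes have distinct sets of meters below them. These sets, ordered by inclusion, therefore form the tree of non-leaf nodes.

A meter that is an ancestor of another meter is the node of the smallest such set containing it. Any other meter is a leaf child of that node. The ancestor test detects every non-leaf meter, except for an observed head that is alone on its side. ∎

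Generic impedances entered this proof only through (9). If the head is known to be observed, one can take the sides $\{h\}$ and $\mathcal O\setminus\{h\}$, and (9) is never used. This gives the following result, which covers feeders with a uniform $r/x$ ratio.

**Corollary 1.** *If $n\ge4$ and a designated meter is at the head, the topology is recovered for all impedances, all injection covariances at the missing nodes, and almost all injection covariances at the meters.*

### B. Impedances and Injection Statistics

The lines that remain unknown are those ending in leaves and cherries. By (6), the line to a leaf $a$ with parent $k$ is determined by $\Phi_{ak}$ and $M_{ak}$. However, the data directly provide only the differences $M_{ak}-M_{bk}$. The next result fixes the common offset.

**Theorem 6.** *Let $k$ be a core node. Suppose that $Z_k$ is known, and that $M_{ab}$ and $\Phi_{ak}$ are known for all meters $a,b\in\mathcal D^k$. Generically:*

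1. *If $k$ has two children each of which is a leaf or a cherry, then the vectors $M_{ak}$ are determined.*
2. *If the vectors $M_{ak}$ are known, then the impedances of the three lines at any cherry child of $k$ are determined.*

*Each case requires solving one system of polynomial equations of bounded size and degree.*

The proof is in Appendix A.

**Theorem 7.** *Let $k$ be a core node. If $k=h$, assume that $h$ is observed or has at least three children. Generically, the observed covariance and the output of Theorem 5 determine $Z_e$ for all $e\in\mathcal D^k$, and $M_{ak}$ for all meters $a\in\mathcal D^k$.*

*Proof.* For meters $a,b\in\mathcal D^k$, (8) gives $M_{ab}$ once $d$ is chosen suitably. If $k\ne h$, take $d$ on the other side. If $k=h$, take $d=h$, or a meter in a child subtree of $h$ containing neither $a$ nor $b$. Then (4) and (★) give $\Phi_{am}$ for every core node $m\in\mathcal D^k$ and every meter $a\in\mathcal D^m$.

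Call such a node $m$ *solved* if $M_{am}$ is known for one meter $a\in\mathcal D^m$, and hence for all of them. A deepest core node of $\mathcal D^k$ is solved. This is immediate if it is observed, and otherwise it follows from statement 1 of Theorem 6.

For two adjacent core nodes, the left side of (5) and the impedance of the line between them are known. So if either node is solved, the other is too. The core nodes of $\mathcal D^k$ form a connected set, and hence all of them are solved.

Finally, (6) gives the line to each leaf child of a core node. Statement 2 of Theorem 6 gives the lines at the cherries. ∎

These steps are collected in Algorithm 1.

---

**Algorithm 1: Learning from voltages alone**

**Input:** Covariance of $(v,\theta)$ at $n\ge4$ meters.

**Output:** The tree. For a regular head, also all impedances and injection covariances, scaled so that $z_h=1$.

1. Find $(a,b)$ with $Q(ab|cd)=0$ for all distinct $c,d\in\mathcal O\setminus\{a,b\}$. Order the pair and form $\mathcal A,\mathcal B$ as in Theorem 4.
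2. Build the tree and compute $Z_k$ at the core nodes by Theorem 5.
3. Apply Theorem 7 to each core child of $h$.
4. If $\mathcal A=\{d\}$ and Step 2 did not identify $a$ as the head, let $k$ be the child of $h$ whose subtree contains $\mathcal B$. Declare $d=h$ if
$$\operatorname{Im}\Big(z_k\big(\langle u_b-u_d,u_d\rangle-M_{bk}\big)^{(1)}\Big)=0. \tag{10}$$
Otherwise attach $d$ as a leaf to a missing head.
5. If $h$ is observed or has at least three children, apply Theorem 7 to $h$.
6. If $h$ is regular, compute the injection covariances by Theorem 3.

---

**Theorem 8 (Main result).** *Let $\mathcal T$ satisfy Assumptions 1 and 2 and have at least four meters. Fix arbitrary injection covariances at the missing nodes. For almost all impedances and injection covariances at the meters, Algorithm 1 has the following properties.*

1. *It outputs $\mathcal T$, up to the names of the missing nodes.*
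2. *If the head is regular, it also outputs every line impedance and the injection statistics of every node, up to the common scaling $(z,s)\mapsto(\alpha z,s/\alpha)$.*

*Proof.* Steps 1–3 are correct by Theorems 2, 4, 5 and 7. Step 3 does not depend on the ambiguity left in Theorem 5. If $a=h$, Step 2 detects this, since $b$ is on the same side as $a$. So the ambiguity persists only in the case treated in Step 4. There $k$ is a core node by Theorem 4, and so $z_k$ and $M_{bk}$ are known.

Since $d\wedge k=h$, we have $\langle u_b-u_k,u_d\rangle=M_{bk}$. The left side of (10) is therefore $\operatorname{Im}\big(z_k\langle u_k-u_d,u_d\rangle^{(1)}\big)$. By (1),
$$\langle u_k-u_d,u_d\rangle^{(1)}=\begin{cases}\bar z_kw_k&\text{if }d=h,\\ \bar z_kw_k-\bar z_d(1+z_d)\sigma_d&\text{if $d$ is a leaf child of }h.\end{cases}$$
In the first case (10) holds. In the second its left side is $-\sigma_d\operatorname{Im}\big(z_k\bar z_d(1+z_d)\big)$, which is generically nonzero. This proves statement 1.

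If the head is regular, all impedances are found in Step 5, or already in Step 3 when the head has just two children and both are core nodes. Theorem 3 then gives statement 2. Only finitely many null sets have been excluded. ∎

One known line impedance fixes the scale $\alpha$. When the head is not regular, Step 3 still recovers the impedances in the subtree of each core child.

**Computational Complexity:** By Theorem 2, Step 1 may fix one $d$ for each pair and vary only $c$. Steps 1 and 2 thus take $O(n^3)$ arithmetic operations and comparisons. The remaining steps take $O(n^2)$ operations and solve $O(n)$ polynomial systems of bounded size and degree.

## V. Learning with Known Permissible Lines

Now suppose, as in [1], that the node set is known and that $\mathcal T$ is a spanning tree inside a known set $\mathcal E_{full}$ of permissible lines with known impedances. No rescaling is used in this section.

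A triple of meters $(a,b,c)$ *supports* a number $\rho\in\mathbb C$ if $\langle u_a-u_b,u_c\rangle^{(1)}\ne0$ and
$$\operatorname{Im}\langle u_a-u_b,u_a\rangle^{(1)}=\operatorname{Im}\big(\rho\,\langle u_a-u_b,u_c\rangle^{(1)}\big). \tag{11}$$
Consider a simple permissible path from the root with at least two lines. Its *ratio* is its total impedance divided by its total impedance without the last line. A triple supports the path if it supports this ratio.

---

**Algorithm 2: Learning with permissible lines**

**Input:** Covariance of $(v,\theta)$ at the meters, the node set, and $\mathcal E_{full}$ with impedances.

**Output:** The operational lines and all injection covariances.

1. Accept every two-line path from the root that some triple supports. If there is none, take the tree to be a single line or the star around the only missing node, and go to Step 4.
2. Repeatedly extend an accepted path by one permissible line. Accept the extension if some triple supports it.
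3. For each node $a$ not yet reached, find the longest accepted path supported by a triple whose first entry is $a$. Attach $a$ to the end of this path, or to $h$ if there is no such path.
4. Compute the injection covariances by Theorem 3.

---

**Theorem 9.** *Let $\mathcal T$ satisfy Assumptions 1 and 2. Fix any injection covariances with $\sigma_a>0$ at the leaves. For almost all impedances of the permissible lines, Algorithm 2 outputs the operational lines and the injection statistics of every node.*

*Proof.* By (1), $M^{(1)}_{ab}=\sum_e\pm\bar z_ew_e$, summed over the nodes $e\ne a\wedge b$ on the path from $a$ to $b$. All $w_e$ are positive, so $M_{ab}^{(1)}\ne0$ for almost all impedances. By (4), the left side of (11) equals $\operatorname{Im}(Z_{a\wedge b}M^{(1)}_{ab})$.

*Accepted paths are operational.* The supported numbers form finitely many straight lines in $\mathbb C$, which do not depend on the impedances of the open lines. If a path contains an open line, its ratio is a nonconstant Möbius function of that line's impedance. For almost every value of that impedance, the ratio is not supported.

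*Every non-leaf node $m\neq h$ is reached.* Let $k$ be the parent of $m$, and let $a$ be any leaf in $\mathcal D^m$. By (★), there are meters $b,c$ with $a\wedge b=m$ and $c\wedge m=k$. By (3),
$$\langle u_a-u_b,u_c\rangle^{(1)}=Z_kM^{(1)}_{ab}\neq 0 .$$
So $(a,b,c)$ supports $Z_m/Z_k$, the ratio of the operational path to $m$.

If $h$ is observed and has a leaf child $m$, then $(m,h,h)$ supports $Z_m/Z_h$. Hence Step 1 finds no path only if the grid is a single line or a star around a missing head.

*The remaining leaves are attached correctly.* Let $a$ be a leaf that was not reached. We have just shown that the path to each strict ancestor $m\neq h$ of $a$ is supported by a triple starting with $a$.

Conversely, take an operational path ending at $m\ne a$, and let $k$ be the parent of $m$. Suppose that a triple $(a,b,c)$ supports it on a set of impedances of positive measure. Both sides of (11) are real analytic, so (11) holds identically. Write
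$$\langle u_a-u_b,u_c\rangle^{(1)}=Z_kM^{(1)}_{ab}+G,\qquad G=\sum_e\sigma_e\bar\Delta_e(Z_{c\wedge e}-Z_k).$$
With $\rho=1+z_m/Z_k$, equation (11) becomes
$$\operatorname{Im}\big((Z_{a\wedge b}-Z_m)M^{(1)}_{ab}-G\big)=\operatorname{Im}\big(z_mG/Z_k\big).$$
Neither $G$ nor the left side depends on $z_h$, whereas $Z_k$ ranges over an open set as $z_h$ varies. Hence $G\equiv0$, and $\operatorname{Im}\big((Z_{a\wedge b}-Z_m)M^{(1)}_{ab}\big)\equiv0$.

The factor $M^{(1)}_{ab}$ contains the term $\bar z_a\sigma_a$, and the other factor does not involve $z_a$. So $Z_{a\wedge b}\equiv Z_m$, which means that $m=a\wedge b$ is an ancestor of $a$. Step 3 therefore attaches $a$ to its parent. Theorem 3 completes the proof. ∎

Some condition on the permissible lines is unavoidable, since two missing nodes with identical permissible lines can be exchanged without changing the data.

**Computational Complexity:** The algorithm tests $O(|\mathcal E_{full}|)$ paths against $O(n^3)$ triples, for a total of $O(n^3|\mathcal E_{full}|)$ operations.

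## VI. Limits of Learning from Voltages

In this section the parameters are all impedances and all positive definite injection covariances, and no permissible lines are known. Two topologies are *confusable* from given data if every estimator based on these data errs, for one of the two, on a set of parameters that is not null.

**Theorem 10.** *The following hold under Assumptions 1 and 2.*

1. *Two topologies with three meters are confusable from the covariance of $(v,\theta)$.*
2. *For every $n\ge3$, two topologies with $n$ meters are confusable from the covariance of $v$. One has no missing node, and the other has exactly one.*
3. *Suppose the head is missing and has exactly two children, one of which is a leaf. Then almost every parameter value lies on a curve of parameter values with the same $z_h$ and the same covariance of $(v,\theta)$.*

The proof is in Appendix B.

## VII. Conclusions

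In a radial grid with at least four meters whose missing nodes have degree at least three, the voltage phasor covariance generically determines the topology. When the head is regular, it also determines the impedances and injection statistics up to scale. No injection data, list of lines, or separation between missing nodes is required.

These guarantees concern exact covariances under the LC-PF model. Sample complexity, measurement noise and performance under nonlinear power flows are not analyzed here. Parameter recovery is also left open for a missing head with two children, one of which is a cherry and neither of which is a leaf.

## Appendix

### A. Proof of Theorem 6

For each leaf or cherry child of $k$, we construct from the known data a set $\mathcal C_a\subset\mathbb C^2$ that contains $M_{ak}$. Here $a$ is the child itself or one of its leaves. We then show that two such sets are compatible only at the true values.

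For two sibling leaves $a,b$ with parent $m$, (6) gives
$$\det[\Phi_{am},\Phi_{bm}]=z_az_b\,(\bar z_az_b\,\sigma_a\kappa_b-z_a\bar z_b\,\sigma_b\kappa_a), \tag{12}$$
which is generically nonzero.

**Candidates for a leaf.** For a leaf child $a$ of $k$, let $\mathcal C_a=\mathbb C\,\Phi_{ak}$. It contains $M_{ak}$ by (6).

**Candidates for a cherry.** Let $m$ be a cherry child of $k$ with leaves $a,b$, and write $M=M_{ab}$. For a real trial value $t$ of $\Phi^{(1)}_{am}$, put
$$\tilde Z=\frac{\langle u_a-u_b,u_a\rangle^{(1)}-t}{M^{(1)}},\qquad \tilde z_m=\tilde Z-Z_k,\qquad \tilde\Phi_a=\langle u_a-u_b,u_a\rangle-\tilde ZM,\qquad \tilde\Phi_b=\Phi_{ab}-\tilde\Phi_a. \tag{13}$$
Call $t$ *admissible* if $\tilde z_m\ne0$ and $\tilde\Phi_a,\tilde\Phi_b$ are linearly independent. For such $t$, define $\tilde z_a,\tilde z_b$ by
$$M=\tilde\Phi_a/\tilde z_a-\tilde\Phi_b/\tilde z_b. \tag{14}$$
The two coefficients in this expansion are nonzero, as (15) will show. Put
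$$\tilde M(t)=\big[\Phi_{ak}-\tilde\Phi_a-(\tilde z_m\tilde\Phi_a/\tilde z_a)^\dagger\big]/\tilde z_m ,$$
and let $\mathcal C_a$ be the set of these vectors.

To analyze them, let
$$t_0=\Phi^{(1)}_{am},\qquad \xi=(t-t_0)/M^{(1)},\qquad \lambda=1+\xi(1/z_a+1/z_b).$$
By (4),
$$\tilde z_m=z_m-\xi,\qquad \tilde\Phi_a=\Phi_{am}+\xi M,\qquad \tilde\Phi_b=\Phi_{bm}-\xi M .$$
By (6), $M=\Phi_{am}/z_a-\Phi_{bm}/z_b$. Substitution gives $\det[\tilde\Phi_a,\tilde\Phi_b]=\lambda\det[\Phi_{am},\Phi_{bm}]$ and $\tilde\Phi_a/z_a-\tilde\Phi_b/z_b=\lambda M$. Thus $t$ is admissible exactly when $\xi\ne z_m$ and $\lambda\ne0$, and then
$$\tilde z_a=\lambda z_a,\qquad \tilde z_b=\lambda z_b. \tag{15}$$
The value $t_0$ is admissible and returns the three true impedances. By (5) and (6), $\tilde M(t_0)=M_{ak}$.

The error $E(t)=\tilde M(t)-M_{ak}$ depends only on the impedances and statistics at $m,a,b$. It generically has the following two properties.

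**(i) $E^{(1)}$ is a nonconstant rational function of $t$ and does not involve any $\kappa$.** Indeed,
$$\tilde M^{(1)}(t)=\frac{\Phi^{(1)}_{ak}-t}{z_m-\xi}-\frac{\overline{z_m-\xi}}{z_m-\xi}\cdot\frac{t}{\bar\lambda\bar z_a}.$$
As $t\to\infty$, this tends to $M^{(1)}\bar z_a/(\bar z_a+\bar z_b)$, which does not depend on $z_m$. At $t_0$ it equals $\bar z_a\sigma_a+\bar z_mw_m$, with $w_m>0$. The two values differ for all but one $z_m$.

**(ii) For every admissible $t\ne t_0$, $E^{(2)}(t)$ is a nonconstant affine function of $\kappa_b$.** We have
$$\tilde M^{(2)}(t)=\frac{\Phi^{(2)}_{ak}-\tilde\Phi_a^{(2)}}{z_m-\xi}-\frac{\tilde\Phi^{(2)}_a}{\lambda z_a}.$$
The coefficients of $\kappa_b$ in $\Phi_{ak}^{(2)}$, $\tilde\Phi^{(2)}_a$ and $M^{(2)}_{ak}$ are $z_m^2$, $-\xi z_b$ and $z_m$. Its coefficient in $E^{(2)}(t)$ is therefore
$$\xi\left[\frac{z_m+z_b}{z_m-\xi}+\frac{z_b}{\lambda z_a}\right].$$
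The numerator of the bracket is affine in $\xi$. Its constant term is $z_az_b+z_az_m+z_bz_m$, which is generically nonzero. So the bracket has at most one zero $\xi^*$, which is nonzero and depends only on the impedances.

This zero corresponds to a real $t$ only if $\xi^*(\bar z_a\sigma_a-\bar z_b\sigma_b)$ is real. When $z_a/z_b$ is not real, this is a nontrivial linear condition on $(\sigma_a,\sigma_b)$. It fails generically, which proves (ii).

**Uniqueness.** Fix all parameters except $\kappa_b$, in such a way that (i) and (ii) hold. In each case below that involves a cherry, the exceptional values of $\kappa_b$ form a semialgebraic subset of $\mathbb C$ of real dimension at most one. The full exceptional set is semialgebraic, so it is null by Fubini's theorem.

For statement 2, solve $\tilde M(t)=M_{ak}$. By (ii), each admissible $t\ne t_0$ is a solution for at most one $\kappa_b$. These values form a set of dimension at most one. Outside it, $t_0$ is the only solution, and (13)–(14) give the three impedances.

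For statement 1, let $\mathcal C_a$ and $\mathcal C_{a'}$ belong to the two children. Solve
$$Y-Y'=M_{aa'},\qquad Y\in\mathcal C_a,\quad Y'\in\mathcal C_{a'}.$$
The true values are a solution, and every solution satisfies $Y-M_{ak}=Y'-M_{a'k}$. We show that this common error is zero.

- *Two leaves.* The error is a multiple of both $\Phi_{ak}$ and $\Phi_{a'k}$. It vanishes by (12).
- *A cherry and a leaf $a'$.* A nonzero error gives some $t\ne t_0$ with $E^{(2)}(t)=E^{(1)}(t)\,\Phi^{(2)}_{a'k}/\Phi^{(1)}_{a'k}$. The right side does not involve $\kappa_b$. By (ii), each $t$ allows only one value of $\kappa_b$.
- *Two cherries.* A nonzero error gives $E(t)=E'(t')$ with $t\ne t_0$, where $E'$ is the error of the second cherry and does not involve $\kappa_b$. By (i), equality of the first coordinates leaves finitely many $t$ for each $t'$. So $(t,t')$ lies in a set of dimension at most one that does not depend on $\kappa_b$. By (ii), each of its points allows only one value of $\kappa_b$.

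Hence generically $Y=M_{ak}$. The known differences $M_{aa''}$ then give $M_{a''k}$ for every meter $a''\in\mathcal D^k$. ∎

### B. Proof of Theorem 10

We use the following observation. Suppose that the parameter maps of two topologies into the same Euclidean space are submersions at two points with the same image, and that the data are a function of this image. Then the topologies are confusable. Indeed, at each point of a small neighborhood of the image, an estimator is wrong for at least one of the two. So one of the two error sets is not null. A submersion is locally a coordinate projection, so the preimage of that set is not null either.

**Statement 1.** Let the missing head $h$ have two children: a leaf $c$, and a cherry $m$ with leaves $a,b$. For the nodes $(h,m,a,b,c)$ take
$$Z=(1,2,3,7,2),\qquad \sigma=(1,2,1,1,19),\qquad \kappa=(0,1,0,\tfrac14,5).$$
All injection covariances are positive definite. Rescaling by $\alpha=1+i$ makes all resistances and reactances positive.

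By (1), the covariance $\Sigma_0$ of $(u_a,u_b,u_c)$ is invariant under exchanging $b$ and $c$ if, for both $\omega=\sigma$ and $\omega=\kappa$,
$$2\omega_m+3\omega_a+12\omega_b-\omega_c=0,\qquad 3\omega_m+3\omega_a+48\omega_b-3\omega_c=0.$$
These equations hold. So $\Sigma_0$ is also produced by the tree in which $a$ and $c$ are the leaves of the cherry. By symmetry, it remains to show that the first parameter map is a submersion at the given point. We construct a smooth local right inverse.

Given $\Sigma$ near $\Sigma_0$, put $z_h=1$ and $M=\langle u_a-u_b,u_c\rangle$. Apply (13)–(14) with $k=h$ and $t=1$. This operation is smooth near $\Sigma_0$, where $M^{(1)}=-4$, $\tilde\Phi_a=(1,0)$ and $\tilde\Phi_b=(25,25/4)$. It gives $z_m,z_a,z_b$, and (6) gives the statistics at $a$ and $b$. By (3) and (4), these parameters reproduce all covariances involving $u_a-u_b$, whatever the remaining parameters are.

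It remains to match the covariance of $(u_a,u_c)$. Subtract the contributions of $s_a$ and $s_b$. For the first coordinates, keep $\sigma_m=2$ and subtract its contribution too. What is left must be the moments of $y=s_h+s_c$ and $y'=s_h+Z_cs_c$:
$$\mathbb E|y'-y|^2=|z_c|^2\sigma_c,\qquad \mathbb E[\overline{(y'-y)}\,y]=\bar z_c\sigma_c,\qquad \mathbb E|y|^2=\sigma_h+\sigma_c .$$
These equations can be solved smoothly for $z_c,\sigma_c,\sigma_h$.

For the second coordinates, the vectors $\ell=(1,1)^T$, $(Z_m,1)^T$ and $(1,Z_c)^T$ are pairwise non-proportional. Their matrices $\ell\ell^T$ therefore form a basis of the complex symmetric $2\times2$ matrices. This gives $\kappa_h,\kappa_m,\kappa_c$ smoothly and completes the right inverse.

**Statement 2.** Take a fully observed grid with $n-2$ nodes, and choose a node $k$. Attach to $k$ either a path $k$–$a$–$b$, or a cherry $m$ with leaves $a,b$.

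In this part regard $z_e$ as the real vector $(r_e,x_e)^T$. Let $W_e$ be the $2\times2$ covariance of the total injection $(p,q)$ in $\mathcal D^e$, and let $g_e=W_ez_e$. Put $y_a=v_a-v_k$ and $y_b=v_b-v_k$.

For both grids, the covariance of the observed magnitudes is the same function of two groups of quantities. The first group consists of the parameters of the original grid, with the attached injections added to the injection at $k$. The second consists of seven numbers: the covariance matrix of $(y_a,y_b)$, and the covariances of $y_a$ and $y_b$ with the total attached injection.

Locally, the first group can be varied freely without changing the second. The vectors $z_e,g_e$ of the attached nodes can also be varied freely, because $W\mapsto Wz_e$ maps the symmetric matrices onto $\mathbb R^2$.

For the path, the seven numbers are linearly equivalent to
$$g_a,\quad g_b,\quad z_a^Tg_a,\quad z_a^Tg_b,\quad z_b^Tg_b .$$
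This map is a submersion when $g_a$ and $g_b$ are linearly independent. For the cherry, the seven numbers are
$$g_m+g_a,\quad g_m+g_b,\quad z_m^T(g_m+g_a+g_b),\quad z_m^T(g_m+2g_a)+z_a^Tg_a,\quad z_m^T(g_m+2g_b)+z_b^Tg_b .$$
Varying $g_a,g_b,z_m,z_a,z_b$ in turn shows that this map is a submersion whenever the injection covariances have positive entries.

Start from a path with such covariances and with $g_a,g_b$ independent. Rename its middle node $m$. Attach a new leaf $a$ to $m$ by a line of impedance $(\varepsilon,\varepsilon)^T$, and move half of the injection covariance of $m$ to $a$. As $\varepsilon\to0$, the seven numbers of this cherry tend to those of the path. A submersion is open, so for small $\varepsilon$ they are attained by a nearby path, at which the path map is still a submersion. The observation above now applies.

**Statement 3.** Let the children of $h$ be the leaf $d$ and a node $k$. Fix all parameters except $z_d$ and the injection covariances at $d,h,k$. This leaves eleven real parameters.

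For a meter $a\in\mathcal D^k$, write $u_a=u_k+(u_a-u_k)$. The covariances of the differences $u_a-u_k$ with each other, with $u_k$ and with $u_d$ involve none of the eleven parameters. The observed covariance therefore depends on them only through the ten real entries of the covariance of $(u_k,u_d)$.

This polynomial map has locally constant rank outside a null set, and its rank is at most ten. By the constant rank theorem, its fiber through each such point contains a curve. ∎
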